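\documentclass[preprint,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\begin{frontmatter}
\title{Minimax rates for the conditional covariance matrix with unbounded predictors and small response densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider predictors $\bX\in\R^p$ with $q\ge4$ moments and a response $Y\in[0,1]$ whose density is at least $\eta\ge0$. We study the minimax risk for the entries of $\Cov(\E[\bX|Y])$ under H\"older smoothness of any order $\beta>0$. For $\eta=0$ we find the risk up to constants. It is parametric exactly when $\beta(1-4/q)\ge1$. For $\eta=n^{-a}$ we find the minimax exponent at every $a\ne\beta/(\beta+1)$. When $\beta\le2$, this exponent can have infinitely many elbows followed by a jump. When $\beta>2$, a further term removes the jump. One estimator, which uses neither $\eta$ nor $q$, attains all the upper bounds. We deduce rates for the banded estimator of the whole matrix.
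\end{abstract}
\end{frontmatter}

\section{Introduction}

Nonparametric regression of a response $Y$ on a vector $\bX\in\R^p$ becomes inaccurate as $p$ grows. The remedy of \citet{li} is to suppose that $Y$ depends on $\bX$ through a few linear combinations. For standardized predictors, sliced inverse regression looks for these combinations among the leading eigenvectors of
\[
\Sigma=\Cov(\E[\bX|Y])=(\sigma_{ij})_{p\times p}.
\]

Several estimators of $\Sigma$ have been studied. \citet{hc} analysed slicing, \citet{zf} used kernels, and \citet{dls} obtained efficiency from a Taylor expansion. Our starting point is Theorem~1 of \citet{lms}. It concerns compactly supported, $\beta$-H\"older joint densities for which the density $f$ of $Y$ exceeds a fixed $\eta>0$. It bounds the mean squared error of a kernel estimator of $\sigma_{ij}$ by a multiple of
\begin{equation}\label{eq:old}
n^{-1}\quad(\beta\ge2),\qquad (\log^2n/n)^{2\beta/(\beta+2)}\quad(\beta<2).
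\end{equation}

For fixed $\eta>0$ the target is a smooth functional, and the benchmark is the faster rate $n^{-1}+n^{-8\beta/(4\beta+1)}$. See \citet{bm} and \citet{kp} for integral functionals of a density, and \citet{r08,r09} for expected conditional covariances. For the related problem of a constant conditional variance, \citet{al} dispense with the smoothness of the design density, but keep it bounded away from zero.

Densities that may vanish have been treated for other targets. \citet{pr} studied pointwise estimation in regions of low density. The work closest to ours is \citet{hjww}, who found the minimax rate for the entropy over Lipschitz balls of smoothness at most two. Over H\"older balls their bounds differ by a logarithmic factor. Their lower bound there has the same form as the case $q=\infty$ of our Theorem~\ref{thm:main}(i).

We determine how the risk for $\sigma_{ij}$ depends jointly on the smoothness $\beta$, the density bound $\eta$ and the number $q$ of moments of the predictors. For bounded predictors we improve \eqref{eq:old} at every $\beta<2$, even with no lower bound on $f$. For fixed $\eta$ we recover the benchmark above, and that rate is not new. Our contribution is the behaviour for small $\eta$, where rare responses can carry large predictors. Terms of every order in the expansion of the functional can then dominate in turn. When $\beta>2$, narrow valleys of $f$ create an additional obstruction.

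Two of our tools come from earlier work. Polynomial approximation, together with the dual priors with matching moments, is due in this context to \citet{lns}, \citet{jvhw}, \citet{wy} and \citet{hjww}. Truncating a multilinear expansion according to the resolutions of its factors goes back to \citet{kp} and \citet{r08}. We combine them with slices chosen from the data, and with a truncation rule that can be analysed up to an order proportional to $\log n$.

Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:results} states the assumptions and the rates, first for the entries and then for the matrix. Section~\ref{sec:four} works out the case of four moments, and Section~\ref{sec:conclusion} concludes. The proofs are in Section~\ref{sec:appendix}.

\section{Methodology for multiscale conditional covariance estimation}\label{sec:method}

We observe $n$ independent copies of $(\bX,Y)$, where $Y$ has a density $f$ on $[0,1]$. As in \citet{zf}, write $g_i(y)=\E[X_i|Y=y]f(y)$. For $W=(X_i\pm X_j)/2$, put
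\[
R(y)=\E[W|Y=y],\qquad g=Rf,\qquad \psi(W)=\int R^2f=\int\frac{g^2}{f},
\]
with $0/0=0$. Polarization gives
\begin{equation}\label{eq:polar}
\sigma_{ij}=\psi\Big(\frac{X_i+X_j}2\Big)-\psi\Big(\frac{X_i-X_j}2\Big)-\E X_i\,\E X_j .
\end{equation}
We define $\hat\sigma_{ij}$ by inserting in \eqref{eq:polar} the sample means and the estimator $\hat\psi$ below, and then projecting on $[-1,1]$. In what follows $W$ is fixed, and the letter $j$ also denotes a resolution level.

Let $d=\lceil\beta\rceil-1$ and
\[
\tau=(\log n/n)^{\beta/(\beta+1)},\qquad N=\lfloor c_0\log n\rfloor .
\]
Let $h$ be the largest power of $1/2$ with $h^\beta\le\tau$. A small constant $c_0\in(0,1]$ and a large constant $A$ are chosen in the proof. They depend only on $\beta$ and the H\"older radius. Take three disjoint subsamples $\cS_1,\cS_2,\cS_3$ of size $\lfloor n/3\rfloor$.

\paragraph{Choice of the slices}
For a dyadic interval $I$, let $\Pi_I$ be the $L^2(I)$ projection on polynomials of degree at most $d$. Let $K_I$ be its kernel, set to zero outside $I\times I$. Write $\|\cdot\|_I$ for the supremum norm on $I$. Let $\tilde f_I(y)$ be the average of $K_I(y,Y)$ over $\cS_1$, and $\tilde g_I(y)$ the average of $WK_I(y,Y)$ over $\cS_2$. Put
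\[
\tau_I=\frac{\log n}{n|I|},\qquad u_I=\max\Big\{\sup_I\tilde f_I,\ A\tau_I\Big\}.
\]
Call $I$ \emph{sparse} if $\sup_I\tilde f_I\le A\tau_I$. Call it \emph{flat} if it is not sparse and $\inf_I\tilde f_I\ge u_I/2$.

Start from the dyadic intervals of length $h$, and repeatedly halve every interval that is neither sparse nor flat. If an interval shorter than $1/n$ appears, set $\hat\psi=0$. Otherwise the final intervals are the \emph{slices}. They satisfy $|I|^\beta\le\tau\le\tau_I$. Discard the sparse slices shorter than $h/\log^\beta n$, and let $\cI$ be the family of retained slices.

\paragraph{Polynomial expansion}
With $T_N$ the Chebyshev polynomial, define
\[
F(x)=\frac{1-T_N(1-2x)}{2N^2x}=1-\sum_{k=2}^Nc_kx^{k-1}.
\]
We have $F(\sin^2t)=\sin^2(Nt)/(N\sin t)^2$. Also, the absolute values of the coefficients of $T_N(1-2x)$ sum to $T_N(3)\le6^N$. Hence
\begin{equation}\label{eq:fejer}
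0\le F(x)\le\min\{1,(N^2x)^{-1}\}\ \text{ on }[0,1],\qquad |c_k|\le6^N .
\end{equation}
Define functions $\bar f,\bar R,\phi_k$ and numbers $s_I$ as follows:
\[
\begin{array}{lllll}
I\text{ flat}:&\bar f=\tilde f_I,&\bar R=\tilde g_I/\tilde f_I,&\phi_k=(-1)^k\tilde f_I^{\,1-k},&s_I=\sqrt{u_I\tau_I};\\[3pt]
I\text{ sparse}:&\bar f=0,&\bar R=0,&\phi_k=c_k(2u_I)^{1-k},&s_I=u_I .
\end{array}
\]
The identity $g^2/f=2\bar Rg-\bar R^2f+(g-\bar Rf)^2/f$ gives
\begin{equation}\label{eq:expand}
\psi=\int(2\bar Rg-\bar R^2f)+\sum_{k=2}^N\psi_k+\mathrm{Rem},
\end{equation}
where
\begin{align*}
\psi_k&=\sum_{I\in\cI}\int_I\phi_k\,(g-\bar Rf)^2(f-\bar f)^{k-2},\\
\mathrm{Rem}&=\sum_{I\text{ flat}}\int_I\frac{(g-\bar Rf)^2}{f}\Big(1-\frac f{\bar f}\Big)^{N-1}+\int R^2f\,\bar F .
\end{align*}
Here $\bar F$ equals $F(f/(2u_I))$ on a retained sparse slice, $1$ on a discarded slice, and $0$ on a flat slice.

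\paragraph{Estimation of the polynomial terms}
For $y\in I\in\cI$, let $I_j(y)$ be the dyadic interval of length $2^{-j}|I|$ that contains $y$. Put
\[
D_0(y,\cdot)=K_I(y,\cdot),\qquad D_j(y,\cdot)=K_{I_j(y)}(y,\cdot)-K_{I_{j-1}(y)}(y,\cdot)\quad(j\ge1).
\]
For each $k$, take $k$ disjoint blocks of size $m=\lfloor n/(3k)\rfloor$ in $\cS_3$. Let $\P_l$ denote the average over block $l$, and set
\[
Z_{l,j}(y)=\begin{cases}\P_l\big[D_j(y,Y)(W-\bar R(y))\big],&l=1,2,\\
\P_l\big[D_j(y,Y)\big]-\bar f(y)\mathbf 1_{\{j=0\}},&3\le l\le k.\end{cases}
\]
The sizes of the signal and of the noise at level $j$ are described by
\[
b_0=s_I,\qquad b_j=(2^{-j}|I|)^\beta\quad(j\ge1),\qquad v_j=\Big(\frac{k\,2^ju_I}{n|I|}\Big)^{1/2}.
\]
For $\bj\in\{0,1,\dots\}^k$ put
\[
b(\bj)=\prod_{l}b_{j_l},\qquad
v(\bj)=\max_{S\subset\{l:\,j_l\ge1\}}\big(2^{-\max_Sj_l}|I|\big)^{1/2}\prod_{l\in S}v_{j_l}\prod_{l\notin S}b_{j_l},
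\]
with $\max_\emptyset j_l=0$. We estimate a term only when its noise is at most its size, that is, when $\bj$ belongs to $\mathcal J_{I,k}=\{\bj:v(\bj)\le b(\bj)\}$. Taking $S=\{l\}$ shows that this set is finite. Finally, let
\begin{gather*}
\hat\psi_k=\sum_{I\in\cI}\sum_{\bj\in\mathcal J_{I,k}}\int_I\phi_k(y)\prod_{l=1}^kZ_{l,j_l}(y)\,dy,\\
\hat\psi=\frac1{|\cS_3|}\sum_{\cS_3}\big(2\bar R(Y)W-\bar R(Y)^2\big)+\sum_{k=2}^N\hat\psi_k .
\end{gather*}

\section{Main theoretical results}\label{sec:results}

\subsection{Assumptions}

\begin{defn}
The class $\mathcal H(\beta,L)$ consists of the $d$ times differentiable functions $\varphi$ on $[0,1]$ with $|\varphi^{(d)}(y)-\varphi^{(d)}(y')|\le L|y-y'|^{\beta-d}$ for all $y,y'$.
\end{defn}

\begin{assumption}\label{a:smooth}
The functions $f,g_1,\dots,g_p$ have versions in $\mathcal H(\beta,L)$.
\end{assumption}

\begin{assumption}\label{a:mom}
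For a given $q\in[4,\infty]$, we have $\|X_i\|_{L^q}\le1$ for all $i$.
\end{assumption}

For $0\le\eta\le1/2$, let $\mathcal F(\eta)$ be the set of laws that satisfy both assumptions and $f\ge\eta$. For any fixed pair $(i,j)$, the minimax risk is
\[
\cR_n(\eta)=\inf_T\sup_{\mathcal F(\eta)}\E(T-\sigma_{ij})^2 .
\]

\begin{rem}
After rescaling and a change of $L$, the model of \citet{lms} lies in the case where $q=\infty$ and $\eta>0$ is fixed. In $\mathcal F(0)$ the curves $\E[X_i|Y=y]$ may be discontinuous. If $q<\infty$ they may also be unbounded.
\end{rem}

\subsection{Minimax rates for the matrix entries}

Set $\theta=1-2/q$ and $a_*=\beta/(\beta+1)$. For $\eta>0$, define
\begin{gather*}
\lambda_k=\frac{\beta k^2}{(2\beta+1)k-1},\qquad
\rho=\sup_{k\ge2}\ \eta^{\theta-k}\Big(\frac\eta n\Big)^{\lambda_k},\\
\nu(t)=\begin{cases}0,&\beta\le2,\\ (t^\beta\eta^3)^{-\theta/(\beta-2)},&\beta>2,\end{cases}
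\end{gather*}
where $k$ runs over integers.

\begin{thm}\label{thm:main}
Let $\beta>0$, $4\le q\le\infty$ and $L\ge L_0$, where $L_0$ depends only on $\beta$. The following bounds hold for all large $n$, uniformly in $\eta$ and $p$.
\begin{itemize}
\item[(i)] If $0\le\eta\le\tau/\log^2n$, then
\[
\cR_n(\eta)\asymp\frac1n+\Big(n^{-\frac\beta{\beta+1}}(\log n)^{-\frac{\beta+2}{\beta+1}}\Big)^{2\theta}.
\]
\item[(ii)] Fix $0<a<a_*$. If $n^{-a}\le\eta\le1/2$, then
\[
c\Big\{\frac1n+\rho^2+\nu(n\log^2n)^2\Big\}\le\cR_n(\eta)\le C\Big\{\frac{\Lambda}n+\rho^2+\nu(n/\log n)^2\Big\}.
\]
Here $\Lambda=1$ if $q>4$ or $a<1/2$, and $\Lambda=\log^4n$ otherwise.
\end{itemize}
The constants depend only on $\beta,L,q$ and $a$. The estimator $\hat\sigma_{ij}$ attains both upper bounds, and these hold for every $L>0$.
\end{thm}

The proof is in the Appendix. The lower bounds need some condition on $L$, since for $\beta\le1$ a small radius already forces $f$ away from zero.

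For fixed $\eta$ the term $k=2$ dominates $\rho$, and $\cR_n(\eta)\asymp n^{-1}+n^{-8\beta/(4\beta+1)}$. For $\eta=0$ the risk is of order $1/n$ if and only if $\beta(1-4/q)\ge1$. Thus $\beta\ge1$ is necessary and sufficient for bounded predictors, whereas no amount of smoothness suffices with four moments.

For $\eta=n^{-a}$, Theorem~\ref{thm:main} gives $\cR_n(\eta)=n^{-2e(a)+o(1)}$, where
\begin{equation}\label{eq:exponent}
e(a)=\begin{cases}
\displaystyle\min\Big\{\frac12,\ \min_{k\ge2}e_k(a),\ \theta\,\frac{\beta-3a}{\beta-2}\Big\},&0<a<a_*,\\[6pt]
\min\{1/2,\ \theta a_*\},&a>a_*.
\end{cases}
\end{equation}
Here $e_k(a)=(1+a)\lambda_k-a(k-\theta)$, and the third entry is present only if $\beta>2$.

\begin{rem}
When $q=\infty$, the terms in $\nu$ are negligible, so both parts are sharp up to constants. The laws needed for the lower bounds then have centred predictors, and the density of $(X_i,Y)$ is H\"older in $y$ uniformly in $x_i$. These rates are therefore also minimax under the smoothness assumption of \citet{lms}.
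\end{rem}

\subsection{Estimation of the whole matrix}

Following \citet{bl}, consider the banded estimator $\hat\Sigma_m=(\hat\sigma_{ij}\mathbf 1_{\{|i-j|\le m\}})$. Let $\mathcal G(\eta)$ be the set of laws in $\mathcal F(\eta)$ with $|\sigma_{ij}|\le M_1|i-j|^{-\alpha-1}$ for $i\ne j$, where $\alpha,M_1>0$. The usual banding argument, as in Theorem~2 of \citet{lms}, transfers our rates to the matrix.

\begin{thm}\label{thm:matrix}
Let $r_n$ be the upper bound in either part of Theorem~\ref{thm:main}, and let $m=\min\{p,\lceil r_n^{-1/(2\alpha+2)}\rceil\}$. For large $n$ and all $p$,
\[
\sup_{\mathcal G(\eta)}\frac1p\,\E\|\hat\Sigma_m-\Sigma\|_F^2\le C(\alpha,M_1)\min\big\{r_n^{(2\alpha+1)/(2\alpha+2)},\ p\,r_n\big\}.
\]
\end{thm}

For bounded predictors, the rate $\min\{n^{-(2\alpha+1)/(2\alpha+2)},p/n\}$ thus holds for all $\beta\ge1$ with no lower bound on $f$.

\section{Sliced inverse regression under four moments}\label{sec:four}

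The fourth moment is the usual condition for covariance estimation, so we describe \eqref{eq:exponent} for $q=4$, that is, $\theta=1/2$. We use the identity
\begin{equation}\label{eq:convex}
\lambda_k=\frac{\beta k}{2\beta+1}+\frac\beta{(2\beta+1)^2}\Big(1+\frac1{(2\beta+1)k-1}\Big).
\end{equation}
It shows that $e_k(a)$ is strictly convex in $k\ge1$.

First, $e_1(a)=1/2$. By convexity, all the $e_k(a)$ are at least $1/2$ as soon as $e_2(a)$ is. Therefore the exponent is parametric, $e(a)=1/2$, if and only if
\[
a\le\min\Big\{\frac{4\beta-1}{4\beta+3},\ \frac23\Big\}.
\]
Smoothness beyond $\beta=9/4$ does not enlarge this range.

Second, $e_k$ and $e_{k+1}$ cross where $a/(1+a)=\lambda_{k+1}-\lambda_k$. By \eqref{eq:convex}, these crossing points increase to $a_*$. Each $e_k$ is decreasing in $a$, so
\[
\lim_{a\uparrow a_*}\min_{k\ge2}e_k(a)=\inf_{k\ge2}e_k(a_*)=\frac{a_*}2+\frac\beta{(\beta+1)(2\beta+1)}<\frac12 .
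\]
For $\beta\le2$, the exponent thus has infinitely many elbows accumulating at $a_*$, where it drops to $a_*/2$. For $\beta>2$, the third entry of \eqref{eq:exponent} tends to $a_*/2$, and there is no jump. That entry comes from densities with many narrow quadratic valleys, each containing very few observations. Such valleys cannot occur when $\beta\le2$.

\section{Conclusion}\label{sec:conclusion}

We found the minimax exponent for the entries of $\Cov(\E[\bX|Y])$ as a function of smoothness, moments and the lower bound on the response density. The bounds match up to constants when $\eta=0$. They also match in part (ii) of Theorem~\ref{thm:main} if $a<1/2$, if $q=\infty$, or if $\beta\le2$ and $q>4$.

In the other cases of part (ii) a logarithmic gap may remain. We have not determined the risk in the critical window where $\eta>\tau/\log^2n$ and $\eta=n^{-a_*+o(1)}$. The estimator requires $\beta$ and $L$, and our analysis covers independent observations only.

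\section{Appendix}\label{sec:appendix}

Throughout, $n$ is large. The constant $C$ depends only on $\beta$ and $L$. In particular, it does not depend on $A$, $c_0$ or $k$. The constants $C'$ and $c>0$ may also depend on $A,c_0,q$ and $a$. We assume that $A$ exceeds a threshold depending on $\beta$ and $L$.

We use three elementary facts. The orthonormal Legendre polynomials of degree at most $d$ on $I$ are bounded by $C|I|^{-1/2}$, so $|K_I|\le C/|I|$. Taylor's formula then gives
\begin{equation}\label{eq:approx}
\|f-\Pi_If\|_I+\|g-\Pi_Ig\|_I\le C|I|^\beta .
\end{equation}
Finally, the Taylor polynomial of $f$ at $0$ has $L^1$ norm at most $1+L$. By equivalence of norms on polynomials,
\begin{equation}\label{eq:bounded}
f\le C,\qquad|f(y)-f(y')|\le C|y-y'|^{\beta\wedge1}.
\end{equation}

\subsection{Technical lemmas}

\begin{lem}\label{lem:slices}
There is an event $\Omega$, determined by $\cS_1$ and of probability at least $1-1/n$, on which the slicing succeeds and the following hold. Every slice satisfies $|I|\ge\frac12n^{-1/(1+\beta\wedge1)}$ and
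\begin{equation}\label{eq:pilot}
\|\tilde f_I-f\|_I\le C\sqrt{u_I\tau_I}\le u_I/8 .
\end{equation}
For $w<h$, the number of sparse slices of length $w$ is at most $C$ if $\beta\le2$. If $\beta>2$, it is at most $C+C(nw^3/\log n)^{1/(\beta-2)}$.
\end{lem}

On $\Omega$ we thus have $f\le2u_I$ on every slice and $f\ge u_I/4$ on flat slices. Retained sparse slices have $u_I\le2A\tau\log^\beta n\le1$. Hence $u_I\le C$ for all $I\in\cI$.

The next three lemmas hold on $\Omega$. For an interval $Q$ put $M_Q=\E[W^4;Y\in Q]$, and define
\[
B_I=1+\Big(\frac{M_I}{u_I|I|}\Big)^{1/4}+\frac{\|\tilde g_I-\Pi_Ig\|_I}{\sqrt{u_I\tau_I}},\qquad
\Xi=\sum_{I\in\cI}\E[B_I^4|\cS_1].
\]

\begin{lem}\label{lem:moments}
We have $\sum_{I\in\cI}|I|u_I^{4/q}\,\E[B_I^4|\cS_1]\le C$ and
\[
\Xi\le C\,\#\cI+C\,(\#\cI)^{1-4/q}\big(\min_{I\in\cI}u_I|I|\big)^{-4/q}.
\]
\end{lem}

\begin{lem}\label{lem:bv}
For $I\in\cI$ we have $\|\bar R\|_I\le CB_I$ and $\|g-\bar Rf\|_I\le CB_Is_I$. For $2\le k\le N$,
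\[
\E[(\hat\psi_k-\psi_k)^2|\cS_1,\cS_2]\le\sum_{I\in\cI}|I|B_I^4\varepsilon_{I,k}^2,
\]
where $\varepsilon_{I,k}=C^k\|\phi_k\|_I\sum_{\bj}\min\{b(\bj),v(\bj)\}$.
\end{lem}

\begin{lem}\label{lem:sums}
Let $I\in\cI$, $2\le k\le N$ and $\beta'=\beta/(4\beta+2)$. Then
\[
\sum_{\bj}\min\{b(\bj),v(\bj)\}\le C^k\sum_{r=0}^ks_I^{k-r}\Theta_r
\]
for numbers $\Theta_r$ that satisfy
\begin{align}
\Theta_r&\le Cs_I^r|I|^{1/2}\log n&&(r=0,1),\label{eq:T01}\\
\Theta_r&\le h^{\beta'}(C\sqrt{u_I\tau})^r&&(r\ge0),\label{eq:Tcrude}\\
\Theta_r&\le C_r(ku_I/n)^{\lambda_r}&&(r\ge2).\label{eq:Tsharp}
\end{align}
Here $C_r$ depends only on $r$ and $\beta$.
\end{lem}

The last lemma supplies all the lower bounds.

\begin{lem}\label{lem:lower}
Let $L\ge L_0$. Then $\cR_n(\eta)\ge c/n$ for all $\eta\in[0,1/2]$.

Further, take integers $M\ge1$ and $k\ge2$, and put $\ell=1/(3M)$. Take $0<\delta\le\ell^\beta$, a positive $\gamma\in[\eta,1/2]$, and $\kappa\in\{0,1\}$, with $\kappa=0$ if $\beta\le2$. Define $\mu,\chi,\xi>0$ by
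\[
\mu^2=\frac\gamma{\gamma+\kappa\ell^\beta},\qquad\chi=\min\{1,\delta/\gamma\},\qquad\sinh(\xi/2)=2\sqrt{\gamma/\delta}.
\]
Suppose that
\begin{equation}\label{eq:conc}
\ell\delta^2\le1/n,\qquad\ell\gamma\mu\chi^2\le1/n,
\end{equation}
and that one of the following holds:
\begin{itemize}
\item[(a)] $M(2n\ell\delta^2/\gamma)^k\le1/100$;
\item[(b)] $M\le n$, $k=\lceil8\log n\rceil$ and $2n\ell\delta^{3/2}(\delta+\kappa\ell^\beta)^{-1/2}\le\log n$.
\end{itemize}
Then $\cR_n(\eta)\ge c\Delta^2$, where $\Delta=(\gamma\mu)^\theta\chi\,e^{-(k-1)\xi}$.
\end{lem}

\subsection{Proofs of the theorems and lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The product of the sample means has mean squared error at most $C/n$. Since $|\sigma_{ij}|\le1$, the projection on $[-1,1]$ can only reduce the error, and $\Omega^c$ contributes at most $4/n$. For the upper bounds it therefore suffices to bound $\|\hat\psi-\psi\|$ uniformly on $\Omega$, where $\|\cdot\|$ is the $L^2$ norm given $\cS_1$. In case (i), set $\Lambda=1$ if $q>4$ and $\Lambda=\log^4n$ if $q=4$.

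\paragraph{Step 1: Preliminary bounds}
By Lemma~\ref{lem:slices}, $\#\cI\le2n^{1/(1+\beta\wedge1)}$. Also $u_I|I|\ge1/n$. Lemma~\ref{lem:moments} gives $\Xi\le Cn$, and $\Xi\le Cn^{1-c}$ if $q>4$.

In case (ii) with $a<1/2$, we have $a+1/(1+\beta\wedge1)<1$. As $u_I\ge\eta/2$, every slice has $u_I|I|\ge n^{-1+c}$. Then no slice is sparse, and again $\Xi\le Cn^{1-c}$. In all cases,
\begin{equation}\label{eq:Xi}
n^{-1}\sqrt\Xi\,\log^2n\le C'\sqrt{\Lambda/n}.
\end{equation}

Given $\cS_1,\cS_2$, the first term of $\hat\psi$ is unbiased for the first term of \eqref{eq:expand}. Its conditional variance is at most
\[
\frac Cn\Big(\E W^4+\int\bar R^4f\Big)\le\frac Cn\Big(1+\sum_{I\in\cI}|I|u_IB_I^4\Big).
\]
Since $u_I\le Cu_I^{4/q}$, its error has norm at most $C/\sqrt n$ by Lemma~\ref{lem:moments}.

\paragraph{Step 2: Polynomial terms}
By Lemmas~\ref{lem:moments} and~\ref{lem:bv},
\begin{equation}\label{eq:transfer}
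\varepsilon_{I,k}\le x|I|^{-1/2}+x'u_I^{2/q}\ \text{ for all }I\in\cI
\quad\Longrightarrow\quad\|\hat\psi_k-\psi_k\|\le C(x\sqrt\Xi+x').
\end{equation}

On a retained sparse slice, \eqref{eq:fejer} and \eqref{eq:Tcrude} give $\varepsilon_{I,k}\le C^Nu_Ih^{\beta'}$. Fix $c_0$ so small that $NC^N\le h^{-\beta'/2}$. This choice does not involve $A$. Then
\begin{equation}\label{eq:sparse}
\varepsilon_{I,k}\le C'N^{-1}h^{\beta'/2}(\tau\log^\beta n)^\theta\,u_I^{2/q}.
\end{equation}

On a flat slice, write $u=u_I$. We have $\|\phi_k\|_I\le2^ku^{1-k}$, so
\begin{equation}\label{eq:flat}
\varepsilon_{I,k}\le C^k\sum_{r=0}^k(\tau_I/u)^{(k-r)/2}u^{1-r}\Theta_r,\qquad\frac\tau u\le\frac{\tau_I}u\le\frac1A .
\end{equation}
By \eqref{eq:T01}, the terms $r=0,1$ contribute at most
\begin{equation}\label{eq:flat01}
C^kA^{1-k/2}\,n^{-1}|I|^{-1/2}\log^2n .
\end{equation}
By \eqref{eq:Tcrude} and $\tau\le\tau^\theta u^{2/q}$, the terms $r\ge2$ contribute at most
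\begin{equation}\label{eq:flat2}
C^kA^{1-k/2}h^{\beta'}\tau^\theta u^{2/q}.
\end{equation}
Take $A$ so large that $CA^{-1/2}\le1/2$. Summing \eqref{eq:transfer} over $k$ and using \eqref{eq:Xi}, we obtain on all of $\mathcal F(0)$
\begin{equation}\label{eq:poly1}
\sum_k\|\hat\psi_k-\psi_k\|\le C'\big(\sqrt{\Lambda/n}+\tau^\theta n^{-c}\big).
\end{equation}

In case (ii), a sparse slice satisfies $\eta\le2A\tau_I$. Its length is therefore at most
\begin{equation}\label{eq:w0}
2A\log n/(n\eta)<h/\log^\beta n,
\end{equation}
so it is discarded. On flat slices we sharpen \eqref{eq:flat2}. Choose a fixed integer $r_0\ge2$ with $(2\tau n^a)^{r_0/2}\le1/n$, and recall that $\eta/2\le u\le C$. For $r>r_0$, \eqref{eq:Tcrude} gives
\[
u^{1-r}\Theta_r\le C^rA^{-(r-r_0)/2}u^{2/q}/n .
\]
For $2\le r\le r_0$ we have $\lambda_r\le r/2$, so $u^{\theta-r+\lambda_r}$ is nonincreasing in $u$. Then \eqref{eq:Tsharp} gives $u^{1-r}\Theta_r\le C'k^{r_0}\rho\,u^{2/q}$. Thus the terms $r\ge2$ of \eqref{eq:flat} contribute at most $C'k^{r_0+1}2^{-k}(\rho+1/n)u^{2/q}$. Together with \eqref{eq:flat01}, this yields
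\begin{equation}\label{eq:poly2}
\sum_k\|\hat\psi_k-\psi_k\|\le C'\big(\sqrt{\Lambda/n}+\rho\big).
\end{equation}

\paragraph{Step 3: The remainder}
On flat slices, $|1-f/\bar f|\le CA^{-1/2}$. Increase $A$, depending on $c_0$, so that $(CA^{-1/2})^{N-1}\le1/n$. By Lemma~\ref{lem:bv}, the flat part of $\mathrm{Rem}$ is at most $Cn^{-2}\log n\sum_IB_I^2$ in absolute value. Its norm is at most $Cn^{-2}(\#\cI\cdot\Xi)^{1/2}\log n\le C\log n/n$.

For the sparse part, H\"older's inequality, Assumption~\ref{a:mom} and $0\le\bar F\le1$ give
\[
\int R^2f\bar F\le\Big(\int f\bar F\Big)^\theta .
\]
A discarded slice adds at most $2A\log n/n$ to $\int f\bar F$. By \eqref{eq:fejer}, a retained sparse slice adds at most $2A\log n/(nN^2)$. Summing the counts of Lemma~\ref{lem:slices} over dyadic lengths, the number of sparse slices of length at most $w<h$ is bounded by
\begin{equation}\label{eq:count}
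C\log n+C(nw^3/\log n)^{1/(\beta-2)},
\end{equation}
where the second term is absent if $\beta\le2$. That term is at most $Ch^{-1}(w/h)^{3/(\beta-2)}$.

There are hence at most $C/h$ sparse slices, and at most $C\log n+C/(h\log^3n)$ of them are discarded. Since $\log n/(nh)\le2\tau$, we get $\int f\bar F\le C'\tau/\log^2n$. Combined with Step~1 and \eqref{eq:poly1}, this proves the upper bound in (i). The factor $\Lambda$ disappears because $\log^4n/n=o(\tau/\log^2n)$.

In case (ii), \eqref{eq:w0} and \eqref{eq:count} give
\[
\Big(\int f\bar F\Big)^\theta\le C'(\log^2n/n)^\theta+C'\nu(n/\log n).
\]
If $a<1/2$ the left side is zero. Otherwise the first term on the right is at most $C'\sqrt{\Lambda/n}$. With Step~1 and \eqref{eq:poly2}, this proves the upper bound in (ii).

\paragraph{Step 4: Lower bounds}
We apply Lemma~\ref{lem:lower} three times. Note that $\xi\le4\sqrt{\gamma/\delta}$ and $e^\xi\le2+16\gamma/\delta$.

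For (i), take $\kappa=0$, $M=\lceil\tau^{-1/\beta}\rceil$, $\delta=\ell^\beta$, $\gamma=\tau/\log^2n$ and $k=\lceil8\log n\rceil$. Then $6^{-\beta}\tau\le\delta\le\tau$ and $\ell\tau\le\log n/(3n)$, so \eqref{eq:conc} and (b) hold. Moreover $\mu=\chi=1$ and $k\xi\le C$. Thus $\Delta\ge c(\tau/\log^2n)^\theta$, as required.

For the term $\rho$ in (ii), fix $k\ge2$. Take $\kappa=0$, $\gamma=\eta$, $\delta=\ell^\beta$ and
\[
M=\big\lceil100\,(n/\eta)^{k/((2\beta+1)k-1)}\big\rceil .
\]
Then (a) holds. It implies $\ell^{2\beta+1}\le\eta/n$. This gives \eqref{eq:conc}, and also $\delta\le\eta$ because $\eta\ge n^{-a_*}$. Hence
\[
\Delta\ge18^{1-k}\eta^\theta(\delta/\eta)^k\ge c(k,\beta)\,\eta^{\theta-k}(\eta/n)^{\lambda_k}.
\]
By \eqref{eq:convex}, the $k$th term of $\rho$ is at most $n^{-k(\beta-a(\beta+1))/(2\beta+1)}$. Only boundedly many $k$ can thus give a term above $n^{-1/2}$. Therefore $\cR_n(\eta)\ge c\rho^2$.

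For the term $\nu$, let $\beta>2$ and $\ell_0=(2n\eta^{3/2}\log^2n)^{2/(\beta-2)}$, so that
\[
\nu(n\log^2n)\asymp(n\ell_0\log^2n)^{-\theta}.
\]
If $\ell_0>1/6$, this is $O(n^{-1/2})$ and there is nothing to prove. Otherwise $\eta\le n^{-2/3}$, and we can choose $M$ with $\ell_0\le\ell\le2\ell_0$. Take $\kappa=1$, $\gamma=\eta$, $\delta=\eta\log^2n$ and $k=\lceil8\log n\rceil$. Since $\delta\ge\tau$,
\[
\ell^\beta\ge(2n\delta^{3/2}/\log n)^{2\beta/(\beta-2)}\ge\delta .
\]
In particular $M\le n$. The inequality $\ell\ge\ell_0$ reads $2n\delta^{3/2}\ell^{1-\beta/2}\le\log n$, which gives (b). Also $\ell\delta^2\le1/n$ and $\ell\gamma\mu\le\eta^{3/2}\ell^{1-\beta/2}\le1/n$, so \eqref{eq:conc} holds. Finally $\chi=1$, $(k-1)\xi\le32$, and $\gamma\mu\asymp\eta^{3/2}\ell_0^{-\beta/2}\asymp(n\ell_0\log^2n)^{-1}$. Thus $\Delta\ge c\,\nu(n\log^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
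In each row, the entries inside the band contribute at most $(2m+1)r_n$. Those outside contribute at most $2M_1^2\sum_{l>m}l^{-2\alpha-2}\le2M_1^2m^{-2\alpha-1}$, and nothing if $m=p$. Since $r_n\le1$ for large $n$, substituting the value of $m$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slices}]
We first control the pilot estimator and then count the sparse slices.

\paragraph{Step 1: The pilot estimator}
There are at most $2n$ dyadic intervals with $1/n\le|I|\le h$. An orthonormal Legendre polynomial on $I$, evaluated at $Y$, is bounded by $C|I|^{-1/2}$ and has second moment at most $\|f\|_I$. By Bernstein's inequality, a union bound and \eqref{eq:approx},
\[
\|\tilde f_I-f\|_I\le C\big(\sqrt{\tau_I\|f\|_I}+\tau_I\big)
\]
for all these intervals, on an event $\Omega$ of probability at least $1-1/n$. It follows that $\|f\|_I\le2u_I+C\tau_I\le Cu_I$. This proves \eqref{eq:pilot} for all these intervals when $A$ is large.

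If $I'$ is halved, then $\tilde f_{I'}$ oscillates by more than $u_{I'}/2$. Hence
\begin{equation}\label{eq:osc}
\osc_{I'}f\ge u_{I'}/4\ge A\tau_{I'}/4 .
\end{equation}
By \eqref{eq:bounded}, this forces $|I'|^{1+\beta\wedge1}>\log n/n$ for large $A$. The bound on the lengths follows, and so the slicing succeeds. If $\beta\le1$, no interval is halved and the proof is complete.

\paragraph{Step 2: A short sparse slice forces curvature}
This step is a local form of the inequality of \citet{gl}. Let $\beta>1$, and let $I$ be a sparse slice of length $w<h$ with midpoint $y_0$. Put $u=A\log n/(nw)$. Then $f(y_0)\le2u$, and the parent $I'$ of $I$ has $\osc_{I'}f\ge u/8$ by \eqref{eq:osc}.

Fix an integer $D\ge64$. Call $y_0$ \emph{interior} if $U=[y_0-Dw,y_0+Dw]$ lies in $[0,1]$. At most $2D$ midpoints are not interior. For an interior one, the inequalities $f(y_0\pm Dw)\ge0$ give $|f'(y_0)|\le2u/(Dw)+\osc_Uf'$. Therefore $u/8\le2w\|f'\|_U\le4u/D+4w\osc_Uf'$, and so
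\begin{equation}\label{eq:curv}
w\osc_Uf'\ge u/64 .
\end{equation}
If $\beta\le2$, take $D=64$. The left side of \eqref{eq:curv} is at most $128Lw^\beta\le128Lu/A$. For large $A$ there are thus no interior midpoints.

\paragraph{Step 3: Counting when $\beta>2$}
Let $H=(u/(Dw)^2)^{1/(\beta-2)}$. Suppose that an interval of length $H$ contains more than $2Dd$ interior midpoints. We can select $d+1$ of them, $y_0,\dots,y_d$, at mutual distances at least $2Dw$. Label them so that $\prod_{l\ne r}|y_r-y_l|$ is smallest for $r=0$, and let $U$ be the interval around $y_0$ defined above.

Let $P$ be the polynomial of degree at most $d$ that interpolates $f$ at these points. For $y\in U$ and $l\ge1$, we have $|y-y_0|\le|y_0-y_l|$ and $|y-y_l|\le\frac32|y_0-y_l|$. By the choice of $y_0$, each Lagrange basis polynomial is then bounded by $(3/2)^d$ on $U$. Thus $\|P\|_U\le Cu$, and Markov's inequality gives $\|P''\|_U\le Cu/(Dw)^2$.

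The convex hull of $U$ and the points $y_l$ has length at most $2H$. By Rolle's theorem, every derivative of $f-P$ of order at most $d$ has a zero there. Since $P^{(d)}$ is constant, repeated integration gives $\|(f-P)''\|_U\le L(2H)^{\beta-2}\le Cu/(Dw)^2$.

Hence $w\osc_Uf'\le Cu/D$, with $C$ independent of $D$. This contradicts \eqref{eq:curv} once $D=D(\beta,L)$ is large. The number of sparse slices of length $w$ is therefore at most $2D+2Dd(1+1/H)$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
The centred average of $|\cS_2|$ independent copies of a variable $V$ has fourth moment at most $Cn^{-2}(\E V^2)^2+Cn^{-3}\E V^4$. Apply this to the Legendre coefficients of $\tilde g_I$. Since $\E[W^2;Y\in I]^2\le2u_I|I|M_I$ and $nu_I|I|\ge1$,
\[
\E\big[\|\tilde g_I-\Pi_Ig\|_I^4\,\big|\,\cS_1\big]\le\frac{CM_Iu_I}{n^2|I|^3}+\frac{CM_I}{n^3|I|^4}\le C\frac{M_I}{u_I|I|}(u_I\tau_I)^2 .
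\]
So $\E[B_I^4|\cS_1]\le C+CM_I/(u_I|I|)$. If $q=\infty$ this is bounded, and both claims follow.

Otherwise put $m_I=\E[|W|^q;Y\in I]$, so that $\sum_Im_I\le1$. H\"older's inequality gives
\[
\frac{M_I}{u_I|I|}\le2\Big(\frac{m_I}{u_I|I|}\Big)^{4/q},\qquad\sum_Im_I^{4/q}|I|^{1-4/q}\le1,\qquad\sum_Im_I^{4/q}\le(\#\cI)^{1-4/q}.
\]
These bounds and $u_I\le C$ prove both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bv}]
All expectations are conditional on $\cS_1,\cS_2$. Put $\mu_{l,j}=\E Z_{l,j}$.

\paragraph{Step 1: Bias}
By H\"older's inequality, $\|\Pi_Ig\|_I\le C|I|^{-1}\E[|W|;Y\in I]\le CB_Iu_I$. Hence $\|\tilde g_I\|_I\le CB_Iu_I$ and $\|\bar R\|_I\le CB_I$. We claim that
\begin{equation}\label{eq:means}
\|\mu_{l,j}\|_I\le CB_Ib_j\quad(l\le2),\qquad\|\mu_{l,j}\|_I\le Cb_j\quad(l\ge3).
\end{equation}
For $j\ge1$ this follows from \eqref{eq:approx}. For $j=0$ on a sparse slice, the means are $\Pi_Ig$ and $\Pi_If$, and $b_0=u_I$. For $j=0$ on a flat slice, they are $(\Pi_Ig-\tilde g_I)+\bar R(\tilde f_I-\Pi_If)$ and $\Pi_If-\tilde f_I$. There we use \eqref{eq:approx}, \eqref{eq:pilot} and the definition of $B_I$.

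The series $\sum_j\mu_{l,j}$ converges absolutely and uniformly. Its sum is $g-\bar Rf$ for $l\le2$ and $f-\bar f$ for $l\ge3$. Since $\sum_jb_j\le Cs_I$, we get $\|g-\bar Rf\|_I\le CB_Is_I$. The blocks are independent, so
\[
|\E\hat\psi_k-\psi_k|\le C^k\sum_{I\in\cI}|I|B_I^2\|\phi_k\|_I\sum_{\bj\notin\mathcal J_{I,k}}b(\bj).
\]
Outside $\mathcal J_{I,k}$ we have $b(\bj)<v(\bj)$. The Cauchy--Schwarz inequality and $\sum|I|\le1$ now bound the squared bias as claimed.

\paragraph{Step 2: Variance}
For an observation $z=(W,Y)$, let $\zeta_{l,j}(y,z)$ be $D_j(y,Y)(W-\bar R(y))$ if $l\le2$, and $D_j(y,Y)$ otherwise. For a nonempty $S\subset\{1,\dots,k\}$, put
\[
G_{S,I,\bj}\big((z_l)_{l\in S}\big)=\int_I\phi_k(y)\prod_{l\notin S}\mu_{l,j_l}(y)\prod_{l\in S}\zeta_{l,j_l}(y,z_l)\,dy .
\]
Write each $Z_{l,j}$ as its mean plus a centred average, and expand the products. This is the Hoeffding decomposition of $\hat\psi_k$. Its terms are orthogonal, and the term indexed by $S$ has variance at most $m^{-|S|}\E(\sum_I\sum_{\bj\in\mathcal J_{I,k}}G_{S,I,\bj})^2$, with independent arguments $z_l$. The function $G_{S,I,\bj}$ vanishes unless all its responses lie in $I$. So Minkowski's inequality within each slice gives
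\begin{equation}\label{eq:var}
\Var\hat\psi_k\le\sum_{S\ne\emptyset}\sum_{I\in\cI}\Big(\sum_{\bj\in\mathcal J_{I,k}}\big(m^{-|S|}\E G_{S,I,\bj}^2\big)^{1/2}\Big)^2 .
\end{equation}

Fix $S,I,\bj$, and let $Q_l=Q_l(y)=I_{\max(j_l-1,0)}(y)$. The kernel $D_{j_l}(y,\cdot)$ is supported in $Q_l$ and bounded by $C/|Q_l|$. Also $\E[W^2;Y\in Q_l]\le(2u_I|Q_l|M_{Q_l})^{1/2}$. Therefore
\[
\E|\zeta_{l,j_l}(y,z)\zeta_{l,j_l}(y',z)|\le\frac{Cu_I}{|Q_l|}\mathbf 1_{\{y'\in Q_l\}}\times\begin{cases}B_I^2\,\omega_l(y),&l\le2,\\1,&l\ge3,\end{cases}
\]
where $\omega_l(y)=1+(M_{Q_l}/(B_I^4u_I|Q_l|))^{1/2}$. We have $\int_I\omega_l^2\le2|I|+2M_I/(B_I^4u_I)\le4|I|$. Hence $\int_I\omega_1\omega_2\le4|I|$.

Write $\E G_{S,I,\bj}^2$ as a double integral in $(y,y')$. Integrate first in $y'$, which is confined to the smallest $Q_l(y)$ with $l\in S$. Using \eqref{eq:means} and $1/m\le Ck/n$, we find
\[
m^{-|S|}\E G_{S,I,\bj}^2\le C^k|I|B_I^4\|\phi_k\|_I^2\;2^{-\max_Sj_l}|I|\prod_{l\in S}v_{j_l}^2\prod_{l\notin S}b_{j_l}^2 .
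\]
Since $k\le\log n$, we have $v_0\le b_0$. The indices with $j_l=0$ can thus be removed from $S$, and the right side is at most $C^k|I|B_I^4\|\phi_k\|_I^2v(\bj)^2$. Insert this in \eqref{eq:var}. There are fewer than $2^k$ sets $S$, and $v(\bj)\le b(\bj)$ on $\mathcal J_{I,k}$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Write $w=|I|$ and $u=u_I$. Put $\Theta_0=\sqrt w$ and
\[
\Theta_r=\sum_{j_1,\dots,j_r\ge1}\min\Big\{\prod_lb_{j_l},\ (2^{-\max_lj_l}w)^{1/2}\prod_lv_{j_l}\Big\}.
\]
Bound $\min\{b(\bj),v(\bj)\}$ by the sum over $S$ of the corresponding minima. For a set $S$ of size $r$, summing over the indices outside $S$ gives at most $(Cs_I)^{k-r}$. Summing over those in $S$ gives at most $\Theta_r$. This proves the first claim.

Next, $\Theta_1\le s_I\sum_{j\ge1}\min\{2^{-j\beta},\sqrt w\}$ and $w\ge1/n$. This gives \eqref{eq:T01}.

For \eqref{eq:Tcrude}, use $\min\{x,y\}\le x^{1-2\beta'}y^{2\beta'}$ to get $\Theta_r\le h^{\beta'}(\sum_{j\ge1}b_j^{1-2\beta'}v_j^{2\beta'})^r$. We have $k/n\le\tau^{1+1/\beta}$, $w^\beta\le\tau\le u$ and $\beta(1-2\beta')-\beta'=\beta/2$. So
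\[
b_j^{1-2\beta'}v_j^{2\beta'}\le(2^{-j}w)^{\beta/2}(u\tau^{1+1/\beta})^{\beta'}\le2^{-j\beta/2}\tau^{1-\beta'}u^{\beta'}\le2^{-j\beta/2}\sqrt{u\tau},
\]
and \eqref{eq:Tcrude} follows.

For \eqref{eq:Tsharp}, put $J=\max_lj_l$, $x=2^{-J}w$ and $t=\sum_l(J-j_l)$. The summand of $\Theta_r$ equals
\[
\min\big\{x^{r\beta}2^{\beta t},\ (ku/n)^{r/2}x^{-(r-1)/2}2^{-t/2}\big\}.
\]
Fix the differences $J-j_l$ and sum over all dyadic $x>0$. For $r\ge2$ this gives two geometric series. Their sum is at most a constant times the value at the crossing point, which is
\[
(ku/n)^{\lambda_r}\,2^{-\beta t/((2\beta+1)r-1)}.
\]
The last factor is summable over $(J-j_l)_l\in\{0,1,\dots\}^r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix three $C^\infty$ functions:
\begin{itemize}
\item $\varphi:[0,1]\to[-1,1]$, equal to $1$ on $[0,1/3]$, with $\int\varphi=0$;
\item $\omega:\R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$;
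\item a probability density $f_*$ supported in $(1/3,1)$.
\end{itemize}
Let $U_1,\dots,U_p$ be independent centred noise variables with a fixed $C^\infty$ density supported in $[-1/2,1/2]$.

For the first claim, let $Y$ be uniform, let $S$ be an independent Bernoulli$(t)$ variable, and put $X_i=S\varphi(Y)/2+U_i$. Then $\sigma_{ij}=t^2\int\varphi^2/4$. Le Cam's two-point bound with $t=1/2$ and $t=1/2+1/(4\sqrt n)$ gives $\cR_n(\eta)\ge c/n$.

\paragraph{Step 1: A family of laws}
Put $f_0(y)=\gamma+\kappa\ell^\beta\cos^2(\pi y/\ell)$. For $x\ge0$,
\begin{equation}\label{eq:cos}
\int_0^1\frac{dy}{f_0(y)+x}=\int_0^1\frac{dz}{f_0(\ell z)+x}=\big\{(\gamma+x)(\gamma+x+\kappa\ell^\beta)\big\}^{-1/2}.
\end{equation}
In particular $\int\gamma/f_0=\mu$. For $t\in[0,\delta]^M$, define
\[
p_1=f_0,\qquad p_0(y)=f_0(y)+(1-2\gamma)f_*(y)+\sum_{l=1}^Mt_l\,\omega(y/\ell-l+1).
\]
The total mass $Z=\int(p_0+p_1)$ lies in $[1,2]$. Let $(S,Y)$ have density $p_s(y)/Z$ on $\{0,1\}\times[0,1]$, and put
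\[
X_i=S\,B\gamma\,\frac{\varphi(Y)}{f_0(Y)}+U_i,\qquad B=\tfrac12(\gamma\mu)^{-1/q}.
\]

Then $f=(p_0+p_1)/Z\ge\gamma$ and $g_i=B\gamma\varphi/Z$. Since $\mu\ge\sqrt\gamma$, we have $B\gamma\le1$. As $\delta\le\ell^\beta$, Assumption~\ref{a:smooth} holds for $L\ge L_0(\beta)$. The first term of $X_i$ is bounded by $B$. For $q<\infty$, its $q$th absolute moment is at most $B^q\gamma\int(\gamma/f_0)^{q-1}\le B^q\gamma\mu=2^{-q}$. Thus the law belongs to $\mathcal F(\eta)$.

For all $i,j$ we have $\sigma_{ij}=\Psi/Z\le1$, where
\[
\Psi=\Psi_0+B^2\gamma^2\ell\sum_{l=1}^M\Phi(t_l),\qquad\Phi(x)=\int_0^1\frac{dz}{2f_0(\ell z)+x\,\omega(z)},
\]
and $\Psi_0$ does not depend on $t$.

\paragraph{Step 2: Two priors}
We use Chebyshev's formula \citep[Section~2.11]{timan}. It states that the best uniform approximation of $1/(x+\cosh\xi)$ on $[-1,1]$ by polynomials of degree at most $k-1$ has error $e^{-(k-1)\xi}/\sinh^2\xi$. Here $\cosh\xi=1+8\gamma/\delta$. After rescaling, the error for $1/(x+4\gamma)$ on $[0,\delta]$ is
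\[
\mathcal E=\frac{\delta\,e^{-(k-1)\xi}}{8\gamma(4\gamma+\delta)}\ge\frac{\chi\,e^{-(k-1)\xi}}{40\gamma}.
\]

Let $x_0<\dots<x_k$ be alternation points of this approximation. Normalize the divided difference at these points to have total mass $2$ in absolute value. Its weights alternate in sign, and it annihilates polynomials of degree less than $k$. It is therefore a difference $\pi_0-\pi_1$ of probability measures whose moments agree up to order $k-1$.

For $y>0$, the integral $\int(x+y)^{-1}d(\pi_0-\pi_1)(x)$ is a fixed multiple of $1/\prod_r(x_r+y)$. So its sign is constant and its absolute value decreases in $y$. At $y=4\gamma$ that absolute value is $2\mathcal E$, by alternation.

It follows that all $z$ contribute with the same sign to $\int\Phi\,d(\pi_0-\pi_1)$. On the set $|z-1/2|\le\mu/4$ we have $\omega(z)=1$ and $2f_0(\ell z)\le4\gamma$. Hence $|\int\Phi\,d(\pi_0-\pi_1)|\ge\mu\mathcal E$.

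Draw $t$ from $\pi_0^{\otimes M}$ or from $\pi_1^{\otimes M}$. The mean of $Z$ is the same under both priors, because $k\ge2$. The two values $\bar\sigma_0,\bar\sigma_1$ of $\E\Psi/\E Z$ therefore satisfy
\[
|\bar\sigma_0-\bar\sigma_1|\ge B^2\gamma^2\mu\mathcal E/6\ge c\Delta .
\]
The oscillation of $\Phi$ on $[0,\delta]$ is at most $\mu\chi/\gamma$, and $B^4\le1/(\gamma\mu)$. So $\Var\Psi\le\ell\gamma\mu\chi^2$ and $\Var Z\le\ell\delta^2$. By \eqref{eq:conc}, the mean squared distance from $\sigma_{ij}$ to the corresponding $\bar\sigma_0$ or $\bar\sigma_1$ is at most $C/n$ under each prior.

\paragraph{Step 3: The mixtures are close}
Observe a Poisson process on $\{0,1\}\times[0,1]$ with intensity $2np_s(y)$. The parameter $t_l$ affects only its restriction to $\{0\}\times[(l-1)\ell,l\ell)$. These restrictions are independent of one another and of the rest of the process.

On one such cell, let $L_x$ be the likelihood ratio of the value $x$ against a reference value $x_*$. The exponential formula for Poisson processes gives $\E_*[L_xL_{x'}]=\exp\{\zeta(x-x_*)(x'-x_*)\}$, where
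\[
\zeta=2n\ell\int_0^1\frac{\omega(z)^2\,dz}{f_0(\ell z)+x_*\omega(z)}\le2n\ell\big\{(\gamma+x_*)(\gamma+x_*+\kappa\ell^\beta)\big\}^{-1/2}
\]
by \eqref{eq:cos}. Let $\bar L_0,\bar L_1$ be the mixtures of $L_x$ under $\pi_0,\pi_1$. Expanding the exponential and using the matching moments,
\[
\mathcal D:=\E_*(\bar L_0-\bar L_1)^2\le4\sum_{r\ge k}\frac{(\zeta\delta^2)^r}{r!}.
\]

Under (a), take for $x_*$ a node of $(\pi_0+\pi_1)$-mass at least $1/k$. Then $\bar L_0+\bar L_1\ge1/k$ and $\zeta\delta^2\le2n\ell\delta^2/\gamma\le1$. The squared Hellinger distance on one cell is at most $k\mathcal D\le4e(\zeta\delta^2)^k$. Over the $M$ cells it is at most $4e/100<1/4$.

Under (b), take $x_*=\delta$. Then $\zeta\delta^2\le\log n$ and $\mathcal D\le4(e\log n/k)^k\le4n^{-8}$. The total variation distance over the $M$ cells is at most $M\sqrt{\mathcal D}/2\le n^{-3}$.

In both cases the two mixtures are at total variation distance at most $1/2$.

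\paragraph{Step 4: Conclusion}
By Step~3, every statistic $T$ of the Poisson process satisfies
\[
\E_0(T-\bar\sigma_0)^2+\E_1(T-\bar\sigma_1)^2\ge(\bar\sigma_0-\bar\sigma_1)^2/4,
\]
where $\E_0,\E_1$ refer to the two mixtures. By Step~2, its maximal risk for $\sigma_{ij}$ is at least $c\Delta^2-C/n$.

Since $Z\ge1$, the process has at least $n$ points with probability at least $1-e^{-n/4}$. On that event, $n$ points chosen at random form an independent sample of $(S,Y)$, from which $\bX$ can be generated without knowing $t$. Any estimator based on $n$ observations can thus be run on the process, returning $0$ if there are too few points. This increases its risk by at most $e^{-n/4}$. Hence $\cR_n(\eta)\ge c\Delta^2-C/n$. Together with $\cR_n(\eta)\ge c/n$, this proves the lemma.
\end{proof}

\end{document}
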